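\documentclass{article}
\usepackage[numbers]{natbib}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,times,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sm}{\mathrm{softmax}}
\newcommand{\am}{\mathop{\mathrm{argmax}}}
\newcommand{\hj}{\widehat{\jmath}}

\title{More Experts Need Not Hurt:\\ Condition-Free Consistency in Multi-Expert Learning to Defer}
\author{Claude}
\date{Autonomous unpublished manuscript}

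\begin{document}
\maketitle

\begin{abstract}
In Learning to Defer (L2D) with $J$ experts, the standard surrogate losses grow with $J$ and cause the classifier to underfit. The PiCCE formulation of Liu et al.\ removes this growth, but its consistency theorem is qualitative and needs a condition on the experts. We show that PiCCE with its original base losses can fail without that condition, already with three experts, and we determine exactly when it does. We then give a base loss for which no condition is needed. For every distribution and any numbers of classes and experts, the excess system error is at most $\sqrt{2\Ex}$, where $\Ex$ is the excess surrogate risk, and the class probabilities and the best expert's accuracy are recovered. The gradient of the loss has $\ell_1$ norm at most $10$, whereas the best earlier surrogate needs $J+2$ for the same bound. A differentiable version has the same guarantees, and its conditional risk has no spurious local minima. Finally, we prove that non-convexity is necessary: convex surrogates of bounded size admit no bound independent of $J$.
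\end{abstract}

\section{Introduction}

A Learning to Defer (\textbf{L2D}) system either labels an input or passes it to an expert \cite{madras,mozannar}. Its error is a discontinuous function of the model's scores, so it is trained with a surrogate loss. The basic requirement on the surrogate is consistency: minimizing it should produce the Bayes optimal system. The cross-entropy (CE) and one-vs-all (OvA) surrogates have this property for one expert \cite{mozannar,verma22}, and so do their additive extensions to $J$ experts \cite{verma23,mao24}.

\citet{liu} observed that the additive extensions underfit as the pool grows, because every correct expert contributes a term to the loss. Their remedy, PiCCE, keeps only the term of the highest-scoring correct expert. Their main theorem says that PiCCE is consistent and recovers the best expert's accuracy, provided that this expert is unique and adds strictly more to every group of experts than any rival does. The theorem gives no excess-risk bound, and they leave open what happens without the condition.

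Other guarantees need no condition but pay for the number of experts. The bounded loss of \citet{mao25} has a linear excess-risk bound with constant $K+J$, where $K$ is the number of classes. The convex losses of \citet{cao} also have linear bounds, with constants that depend on the dimension unless the decision is randomized. The strongest result we know for the present problem is that of \citet{montreuil}. Their decoupled surrogate puts total weight $\lambda$ on the experts and has a square-root bound with constant $\max\{\sqrt2,\sqrt{2J/\lambda}\}$. This constant is free of $J$ only when the weight grows linearly in $J$.

We show that the size of the loss and the constant in its bound can both be free of $J$, with no condition on the distribution (Table~\ref{tab}). Our contributions are:
\begin{itemize}
\item In Section~\ref{sec3}, we strengthen the theorem of \cite{liu} for its own two losses. We give a necessary and sufficient condition for consistency, and a $J$-free excess-risk bound under a weaker condition than theirs. With no condition, the selected expert has at least $1/e$ of the best accuracy, and $1/e$ is sharp.
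\item In Section~\ref{sec4}, we introduce a \emph{gated} base loss. The resulting surrogates have size independent of $J$, and the differentiable one has no spurious local minima.
\item In Section~\ref{sec5}, we prove our main result, Theorem~\ref{main}. PiCCE with the gated base loss is consistent for every distribution, with the same constant $\sqrt2$ that cross-entropy has when there are no experts.
\item In Section~\ref{sec6}, we prove that no convex surrogate can do this. In particular, the trade-off in \cite{montreuil} has the optimal order in $J$ among convex losses that treat experts symmetrically.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Guarantees for multi-expert L2D. $\Ex$ is the excess surrogate risk. The gradient mass bounds $\|\nabla_{\bt}\ell\|_1$. The last column refers to the class probabilities and the best expert's accuracy.}
\label{tab}
\begin{tabular}{llll}
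\toprule
Surrogate & Excess system error & Gradient mass & Recovers probabilities\\
\midrule
Additive CE \cite{verma23,mao24,montreuil} & $\sqrt{2(J+1)\Ex}$ & $2J+2$ & yes\\
PiCCE-CE \cite{liu} & $0$ at minimizers, under Cond.~\ref{c1} & $4$ & under Cond.~\ref{c1}\\
Decoupled \cite{montreuil} & $\sqrt{2\max\{1,J/\lambda\}\Ex}$ & $\lambda+2$ & yes\\
\textbf{Gated} (Theorem~\ref{main}) & $\sqrt{2\Ex}$ & $10$ & yes\\
\midrule
Mean absolute error \cite{mao25} & $(K+J)\Ex$ & $1/2$ & no\\
\textbf{Gated} (Corollary~\ref{linear}) & $\frac{27}{11}\Ex$ & $5/4$ & no\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
This section fixes notation and recalls the guarantees that we improve.

\subsection{Problem Formulation and Existing Losses}

\paragraph{Data Generating Distribution:}
A sample consists of an input $X$, a label $Y\in[K]$ with $K\ge2$, and expert predictions $\bm M\in[K]^J$. Their joint law is arbitrary. We write $S=\{j\in[J]:M_j=Y\}$ for the set of correct experts, and use the same letter for a realization $(y,\bm m)$.

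\paragraph{Technical Notations:}
At a fixed input $\bm x$, which we usually suppress, put
\[
\eta_y=\Pr(Y=y\mid\bm x),\quad \alpha_j=\Pr(j\in S\mid\bm x),\quad \eta^*=\max_y\eta_y,\quad a=\max_j\alpha_j .
\]
For $I\subseteq[J]$ let $F(I)=\Pr(S\cap I\ne\emptyset\mid\bm x)$, and let $V=F([J])$. The probability simplex in $\R^N$ is $\Delta^N$, with vertices $\bm e_j$. Logarithms are natural, $0\log0=0$, and $\am$ breaks ties by any fixed rule. We use Pinsker's inequality in the form $\KL(\bm\eta\|\bm p)\ge2\|\bm\eta-\bm p\|_\infty^2$.

\paragraph{Problem Setup:}
A system $f$ maps each input to a label $y$ or to $\bot_j$, which means deferring to expert $j$. These actions have accuracies $\eta_y$ and $\alpha_j$. The \emph{regret} of an action is $\max\{\eta^*,a\}$ minus its accuracy. The expected regret $\Reg(f)$ is the system error of $f$ minus the Bayes error.

For a surrogate $\ell$, the conditional risk of a score vector $\bt$ is $R_\ell(\bt)=\E[\ell(\bt,Y,\bm M)\mid\bm x]$, and its excess is $\varepsilon_\ell(\bt)=R_\ell(\bt)-\inf R_\ell$. The excess risk of a measurable scorer $g$ is $\Ex_\ell(g)=\E[\varepsilon_\ell(g(X))]$. For continuous losses, this is the risk of $g$ minus the infimum over all measurable scorers.

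\paragraph{Existing Loss Frameworks:}
A base loss $\phi:\R^{K+J}\times[K+J]\to\R$ defines the additive surrogate \cite{verma23,mao24} and the PiCCE surrogate \cite{liu}:
\begin{align}
\ell_\phi(\bt,y,\bm m)&=\phi(\bt,y)+\sum\nolimits_{j\in S}\phi(\bt,K+j),\label{add}\\
\widetilde\ell_\phi(\bt,y,\bm m)&=\phi(\bt,y)+\phi\big(\bt,K+\am\nolimits_{j\in S}\theta_{K+j}\big).\label{picce}
\end{align}
The expert terms are absent when $S=\emptyset$. The CE base loss is $\phi(\bt,i)=-\log\sm(\bt)_i$. The OvA base loss is $\phi(\bt,y)=-\theta_y+\sum_{i=1}^{K+J}\log(1+e^{\theta_i})$ for $y\in[K]$, and $\phi(\bt,K+j)=-\theta_{K+j}$. Both use the link $\varphi$ that returns the action of highest score, with index $K+j$ standing for $\bot_j$.

\subsection{Existing Guarantees and the Size of a Loss}
The analysis of \citet[Section 5.2]{liu} assumes the following at every input.

\begin{condition}[\cite{liu}]\label{c1}
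The best expert $j^*$ is unique, and $F(I\cup\{j^*\})>F(I\cup\{j\})$ for all $j\neq j^*$ and all $I\subseteq[J]\setminus\{j,j^*\}$.
\end{condition}

Under Condition~\ref{c1}, they prove that every minimizer of the conditional PiCCE-CE or PiCCE-OvA risk makes the Bayes decision, ranks $j^*$ first among the experts, and determines $a$. \citet[Theorem 10]{montreuil} instead use cross-entropy on the classes plus $\lambda/J$ times the sum of $J$ binary logistic losses, and prove $\Reg\le\sqrt{2\max\{1,J/\lambda\}\Ex}$.

Multiplying a loss by a large number improves any such constant, so constants can only be compared after normalization \cite{osokin}. We use two measures of size.
\begin{itemize}
\item The \emph{gradient mass} is the Lipschitz constant of $\ell$ in $\bt$ with respect to $\|\cdot\|_\infty$. For differentiable losses it equals $\sup\|\nabla_{\bt}\ell\|_1$. For additive CE it is $2(1+|S|)$ on a given sample, and $\E[|S|\mid\bm x]$ is the expert aggregation term of \cite{liu}. This Lipschitz constant also appears in multiclass generalization bounds \cite{lei}.
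\item The \emph{risk level} of a nonnegative loss is the supremum of $\inf_{\bt}R_\ell(\bt)$ over all conditional distributions.
\end{itemize}
The decoupled loss has gradient mass $\lambda+2$ and risk level $\log K+\lambda\log2$. Both are at least of order $J$ when its constant is $\sqrt2$.

\section{Beyond Condition~\ref{c1}: When PiCCE Succeeds and When It Fails}\label{sec3}
In this section $\ell$ is \eqref{picce} with the CE or the OvA base loss. We first find all of its minimizers and then bound its regret.

\subsection{PiCCE Solves a Minimum Entropy Cover Problem}
For an ordering $\sigma$ of the experts, let $A^k_\sigma=F(\sigma_{1:k})-F(\sigma_{1:k-1})$ be the probability that $\sigma_k$ is the first correct expert. These are the weights in the risk formula of \cite{liu}, and they sum to $V$. Define $\bm w^\sigma\in\R^{K+J}$ by $w^\sigma_y=\eta_y$ and $w^\sigma_{K+\sigma_k}=A^k_\sigma$. Put
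\[
H_\sigma=\sum\nolimits_{k}\omega(A^k_\sigma),\qquad H^*=\min\nolimits_\sigma H_\sigma,
\]
where $\omega(t)=-t\log t$ for CE and $\omega(t)=-t\log t-(1-t)\log(1-t)$ for OvA.

We describe scores by their outputs $\bm v$, defined as $\bm v=(1+V)\sm(\bt)$ for CE and $v_i=1/(1+e^{-\theta_i})$ for OvA. As in the proofs of \cite{liu}, minimizers are taken in the closure of the set of outputs.

\begin{theorem}[Exact Characterization]\label{exact}
The minimizers of the conditional risk are exactly the vectors $\bm v=\bm w^\sigma$ with $H_\sigma=H^*$. At such a minimizer, every top-scoring expert $\hj$ satisfies $v_{K+\hj}=\alpha_{\hj}=\max_kA^k_\sigma$. Hence all minimizers make a Bayes optimal decision if and only if
\[
\eta^*\ge a\qquad\text{or}\qquad \max\nolimits_kA^k_\sigma=a\ \text{ for every $\sigma$ with }H_\sigma=H^*.
\]
\end{theorem}

For CE, minimizing $H_\sigma$ is the minimum entropy set cover problem of \citet{halperin}, with the events $\{M_j=Y\}$ as the sets. Deferral needs the largest set, but a cover of minimum entropy need not use it. A related failure is known for the pick-one-label reduction in multilabel learning \cite{wydmuch}.

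\subsection{A Sharp Bound on the Failure}
We now bound the regret of arbitrary scores. The bound has no bias term under the following condition.

\begin{condition}\label{c2}
For every ordering $\sigma$ there is an ordering $\tau$ with $\alpha_{\tau_1}=a$ and $F(\tau_{1:k})\ge F(\sigma_{1:k})$ for all $k$.
\end{condition}

Condition~\ref{c1} implies Condition~\ref{c2}, by exchanging $\sigma_1$ and $j^*$. The converse fails. For instance, duplicating the best expert destroys Condition~\ref{c1} but preserves Condition~\ref{c2}, since the copy can be placed last in $\tau$. For the remaining inputs we use the function
\[
\gamma(a)=a(1-a)^{(1-a)/a},\qquad \gamma(0)=0,\quad\gamma(1)=1,
\]
which satisfies $a/e\le\gamma(a)\le a$.

\begin{theorem}[Excess-Risk Bound for PiCCE-CE and PiCCE-OvA]\label{oldbound}
Let $\beta(\bm x)=0$ where Condition~\ref{c2} holds, and $\beta(\bm x)=(a-\max\{\eta^*,\gamma(a)\})_+$ elsewhere. For every distribution and every scorer $g$,
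\[
\Reg(\varphi\circ g)\le\E[\beta(X)]+2\sqrt{\Ex_\ell(g)} .
\]
Furthermore:
\begin{itemize}
\item[(A).] At every minimizer, each top-scoring expert has accuracy at least $\gamma(a)$.
\item[(B).] Where Condition~\ref{c2} holds, $|\max_jv_{K+j}-a|\le\sqrt{\varepsilon_\ell(\bt)}$ for all $\bt$.
\end{itemize}
\end{theorem}

At zero excess risk, Theorems~\ref{exact} and~\ref{oldbound} give back the main theorem of \cite{liu}. The factor $1/e$ parallels the additive error of one nat for the greedy minimum entropy cover \cite{cardinal}. It cannot be improved.

\begin{proposition}[Inconsistency and Sharpness]\label{sharp}
Let $Y$ be uniform on $[K]$ and $J=K+1$. Suppose that expert $j\le K$ always predicts $j$, and that the last expert is correct with probability $a>1/K$, independently of $Y$. In each of the following cases, every minimizer selects an expert of accuracy $1/K$ and has system accuracy $1/K$:
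\begin{itemize}
\item[(A).] for CE, whenever $\gamma(a)<1/K$;
\item[(B).] for CE and OvA, when $K=2$ and $a=2/3$;
\item[(C).] for CE and OvA, when $a=c/K$ for a fixed $c\in(1,e)$ and $K$ is large enough.
\end{itemize}
\end{proposition}

In case (B), PiCCE with the last expert alone reaches the Bayes accuracy $2/3$. Adding two constant experts reduces it to chance. So Condition~\ref{c1} cannot be removed while the base loss is kept.

\section{The Gated Loss: Rewarding a Committed Choice of Expert}\label{sec4}
With CE and OvA, the optimal risk depends on all the weights $A_\sigma^k$, although only the first one matters for deferral. We now design a base loss whose optimal risk depends on the experts only through $a$.

\subsection{Gating the Expert Reward}
From $\bt\in\R^{K+J}$ we read class probabilities, a distribution over experts, and one accuracy estimate:
\[
\bm p=\sm(\bt_{1:K}),\qquad \bpi=\sm(\bt_{K+1:K+J}),\qquad U=\frac{\sum_je^{\theta_{K+j}}}{1+\sum_je^{\theta_{K+j}}} .
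\]
Let $\widehat y=\am_yp_y$ and $\hj=\am_j\pi_j$. Our link $\psi$ returns $\bot_{\hj}$ if $U\ge p_{\widehat y}$, and $\widehat y$ otherwise. The separate class softmax and the comparison on the probability scale follow \cite{montreuil}.

A natural reward for $\bpi$ is its mass on the correct experts, as in \cite{mao25}. This reward is bounded, but it loses a factor $J$: if one expert is always wrong and all others are always right, a nearly uniform $\bpi$ can rank the wrong one first at a cost of about $1/J$. We therefore discount the reward of a diffuse $\bpi$ by the \emph{gate}
\[
\kappa(\bpi)=1-\big(1-2\|\bpi\|_2^2\big)_+^2\in(0,1].
\]
The gate equals $1$ on every edge of the simplex, so it does not penalize moving from one expert to another.

\begin{definition}[Gated Base Loss]\label{gated}
For $y\in[K]$ and $j\in[J]$, let
\[
\phi(\bt,y)=-\log p_y+\tfrac32(U^2+3),\qquad \phi(\bt,K+j)=-3(1+U)\,\kappa(\bpi)\,\pi_j .
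\]
We write $\ell^{\max}$ for the resulting PiCCE loss \eqref{picce} and $\ell^{\mathrm{sum}}$ for the resulting additive loss \eqref{add}.
\end{definition}

Both losses have the form
\begin{equation}\label{form}
\ell(\bt,y,\bm m)=-\log p_y+\tfrac32\big[r(1-U)^2+(1-r)(U^2+3)\big],
\end{equation}
where $r=\kappa(\bpi)\max_{j\in S}\pi_j$ for $\ell^{\max}$, $r=\kappa(\bpi)\sum_{j\in S}\pi_j$ for $\ell^{\mathrm{sum}}$, and $r=0$ if $S=\emptyset$. The bracket is a Brier score with soft label $r\in[0,1]$, plus a penalty $3(1-r)$. In particular, both losses are nonnegative.

\subsection{Size and Landscape of the Gated Loss}
Let $G(\bpi)=\E[r\mid\bm x]$, so that $G(\bpi)\le\kappa(\bpi)\langle\bm\alpha,\bpi\rangle\le a$. The excess risk splits into three nonnegative terms.

\begin{lemma}[Risk of the Gated Loss]\label{risk}
For $\ell\in\{\ell^{\max},\ell^{\mathrm{sum}}\}$, we have $\inf R_\ell=-\sum_y\eta_y\log\eta_y+\frac32(3-2a-a^2)$ and
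\[
\varepsilon_\ell(\bt)=\KL(\bm\eta\|\bm p)+\tfrac32(U-a)^2+3(1+U)\big(a-G(\bpi)\big).
\]
\end{lemma}

The classifier is thus fitted to $\bm\eta$ itself, and the label distribution is not flattened by the experts.

\begin{theorem}[Size and Landscape]\label{size}
For all $K$ and $J$:
\begin{itemize}
\item[(A).] Both $\ell^{\max}$ and $\ell^{\mathrm{sum}}$ have gradient mass at most $10$ and risk level at most $\log K+9/2$.
\item[(B).] The loss $\ell^{\mathrm{sum}}$ is continuously differentiable. For every distribution, each local minimizer of its conditional risk over $(\bm p,U,\bpi)\in\Delta^K\times[0,1]\times\Delta^J$ that has finite risk is a global minimizer.
\end{itemize}
\end{theorem}

Part (B) includes the boundary, so it also excludes spurious minima at infinite scores. It contrasts with the lock-in of winner-take-all selection described in \cite{montreuil}.

\section{Consistency Guarantee}\label{sec5}
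We first control the selected expert and then the whole system.

\subsection{Consistency Analysis of the Expert Selector}
Without the gate, the constant in the next lemma would be $1/N$.

\begin{lemma}[Gate Inequality]\label{gate}
For every $N$, $\bm\alpha\in[0,1]^N$, $\bpi\in\Delta^N$, and every $\hj$ that maximizes $\pi_j$,
\[
\max\nolimits_j\alpha_j-\kappa(\bpi)\langle\bm\alpha,\bpi\rangle\ \ge\ \tfrac{11}{27}\big(\max\nolimits_j\alpha_j-\alpha_{\hj}\big).
\]
\end{lemma}

If probability estimates are not needed, the gate can be applied to all $K+J$ actions. This replaces the factor $K+J$ of \cite{mao25} by an absolute constant.

\begin{corollary}[Linear Bound]\label{linear}
Let $\bar\bpi=\sm(\bt)$ and $\ell^{\mathrm{lin}}=1-\kappa(\bar\bpi)\big(\bar\pi_y+\sum_{j\in S}\bar\pi_{K+j}\big)$. This loss takes values in $[0,1]$, has gradient mass at most $5/4$, and satisfies $\Reg(\varphi\circ g)\le\frac{27}{11}\Ex_{\ell^{\mathrm{lin}}}(g)$ for every distribution and every $g$.
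\end{corollary}

\subsection{Consistency Analysis of the L2D System}

\begin{theorem}[Condition-Free Consistency and Estimation]\label{main}
Let $\ell\in\{\ell^{\max},\ell^{\mathrm{sum}}\}$. For all $K$ and $J$, every distribution, and every scorer $g$,
\[
\Reg(\psi\circ g)\le\sqrt{2\,\Ex_\ell(g)},
\]
and the constant cannot be lowered for these losses. Furthermore, with $\bm p$, $U$ and $\hj$ computed from $g(X)$,
\[
\E\Big[\KL(\bm\eta\|\bm p)+\tfrac32(U-a)^2+\tfrac{11}9(a-\alpha_{\hj})\Big]\le\Ex_\ell(g).
\]
\end{theorem}

The theorem gives a quantitative counterpart of each conclusion of \cite{liu}: the Bayes decision, the class probabilities, the choice of a best expert, and that expert's accuracy. Experts may be tied, duplicated or arbitrarily dependent. The regret bound is the one that \cite{montreuil} obtain at $\lambda=J$, with the gradient mass reduced from $J+2$ to at most $10$ and the risk level from $\log K+J\log2$ to at most $\log K+9/2$.

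\section{Convex Surrogates Must Pay for More Experts}\label{sec6}
The gated losses are not convex, and we now show that this is unavoidable. A \emph{convex surrogate} is a real-valued loss $\ell(\bt,y,\bm m)$ that is convex in $\bt$ on a convex set $\Theta$ of any dimension. A link is any map from $\Theta$ to actions. The surrogate is \emph{symmetric} if permutations $\sigma$ of the experts act linearly on $\Theta$ with $\ell(\sigma\bt,y,\sigma\bm m)=\ell(\bt,y,\bm m)$. The additive CE, additive OvA and decoupled losses are convex and symmetric.

\begin{theorem}[Lower Bounds for Convex Surrogates]\label{lower}
Let $K,J\ge2$ and $Q,L,B>0$. Fix a convex surrogate and a link.
\begin{itemize}
\item[(A).] If $\ell$ is nonnegative and symmetric with risk level at most $Q$, then some distribution and scorer have $\Reg\ge1/4$ and $\Ex_\ell\le8Q/J$.
\item[(B).] If $0\le\ell\le Q$ and $J\ge2n^{n^2}$ for an integer $n\ge2$, then some distribution and scorer have $\Reg\ge1/2$ and $\Ex_\ell\le2Q/n$.
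\item[(C).] If $\Theta=\R^d$ and the gradient mass is at most $L$, then there are a distribution and a $[-B,B]^d$-valued scorer with $\Reg\ge1/4$ whose risk is within $2LB\sqrt{2\log(2d)/J}$ of the best $[-B,B]^d$-valued scorer. This part also holds for randomized links.
\end{itemize}
\end{theorem}

By (A), a bound $\Reg\le C\sqrt{\Ex_\ell}$ for a nonnegative symmetric convex loss forces
\[
C^2Q\ge J/128 .
\]
The product $C^2Q$ does not change when the loss is rescaled. The decoupled loss with $\lambda=J$ has $C^2Q=2\log K+2J\log2$, which is of optimal order in $J$ within this class. The gated losses have $C^2Q\le2\log K+9$ for every $J$.

Parts (B) and (C) show that giving up symmetry does not remove the dependence on $J$. Corollary~\ref{linear} shows that (B) fails without convexity. Theorem~\ref{main} shows the same for (C), because for $0<\epsilon\le1/4$ the gated losses reach excess at most $8\epsilon$ with $B=\log(KJ/\epsilon^2)$ (Appendix~\ref{box}).

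\section{Conclusion}
We have determined when PiCCE with the CE and OvA base losses is consistent and by what factor it can fail. A gated base loss makes PiCCE consistent for every distribution, with a size and an excess-risk constant that are both independent of the number of experts. No convex surrogate has both properties.

Our results concern population risks, and we have run no experiments. The absence of spurious minima in the conditional risk does not give a convergence rate for training a network. The gated loss also estimates only the best expert's accuracy, while the decoupled loss estimates all $J$ accuracies.

\begin{thebibliography}{99}
\bibitem[Cao et~al.(2025)]{cao} Y.~Cao, H.~Bao, L.~Feng, and B.~An. Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel--Young losses. In \emph{NeurIPS}, 2025. arXiv:2505.09432.
\bibitem[Cardinal et~al.(2008)]{cardinal} J.~Cardinal, S.~Fiorini, and G.~Joret. Tight results on minimum entropy set cover. \emph{Algorithmica}, 51(1):49--60, 2008.
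\bibitem[Halperin and Karp(2005)]{halperin} E.~Halperin and R.~M. Karp. The minimum-entropy set cover problem. \emph{Theoretical Computer Science}, 2005.
\bibitem[Lei et~al.(2019)]{lei} Y.~Lei, \"U.~Dogan, D.-X. Zhou, and M.~Kloft. Data-dependent generalization bounds for multi-class classification. \emph{IEEE Transactions on Information Theory}, 2019.
\bibitem[Liu et~al.(2026)]{liu} S.~Liu, Y.~Cao, L.~Feng, B.~An, and L.~Ong. When more experts hurt: Underfitting in multi-expert learning to defer. arXiv:2602.17144, 2026.
\bibitem[Madras et~al.(2018)]{madras} D.~Madras, T.~Pitassi, and R.~Zemel. Predict responsibly: Improving fairness and accuracy by learning to defer. In \emph{NeurIPS}, 2018.
\bibitem[Mao et~al.(2024)]{mao24} A.~Mao, M.~Mohri, and Y.~Zhong. Principled approaches for learning to defer with multiple experts. In \emph{ISAIM}, 2024. arXiv:2310.14774.
\bibitem[Mao et~al.(2025)]{mao25} A.~Mao, M.~Mohri, and Y.~Zhong. Mastering multiple-expert routing: Realizable $H$-consistency and strong guarantees for learning to defer. In \emph{ICML}, 2025. arXiv:2506.20650.
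\bibitem[Montreuil et~al.(2026)]{montreuil} Y.~Montreuil, A.~Carlier, L.~X. Ng, and W.~T. Ooi. Beyond augmented-action surrogates for multi-expert learning-to-defer. arXiv:2604.09414, 2026.
\bibitem[Mozannar and Sontag(2020)]{mozannar} H.~Mozannar and D.~Sontag. Consistent estimators for learning to defer to an expert. In \emph{ICML}, 2020.
\bibitem[Osokin et~al.(2017)]{osokin} A.~Osokin, F.~Bach, and S.~Lacoste-Julien. On structured prediction theory with calibrated convex surrogate losses. In \emph{NeurIPS}, 2017.
\bibitem[Raghavendra and Tan(2012)]{rt} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.
\bibitem[Shalev-Shwartz et~al.(2017)]{sss} S.~Shalev-Shwartz, O.~Shamir, and S.~Shammah. Failures of gradient-based deep learning. In \emph{ICML}, 2017.
\bibitem[Verma et~al.(2023)]{verma23} R.~Verma, D.~Barrej\'on, and E.~Nalisnick. Learning to defer to multiple experts: Consistent surrogate losses, confidence calibration, and conformal ensembles. In \emph{AISTATS}, 2023.
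\bibitem[Verma and Nalisnick(2022)]{verma22} R.~Verma and E.~Nalisnick. Calibrated learning to defer with one-vs-all classifiers. In \emph{ICML}, 2022.
\bibitem[Wydmuch et~al.(2018)]{wydmuch} M.~Wydmuch, K.~Jasinska, M.~Kuznetsov, R.~Busa-Fekete, and K.~Dembczy\'nski. A no-regret generalization of hierarchical softmax to extreme multi-label classification. In \emph{NeurIPS}, 2018.
\end{thebibliography}

\newpage
\appendix

\section{Proofs of Conclusions in Section~\ref{sec3}}

\subsection{Two Auxiliary Lemmas}
For CE let $D(\bm w\|\bm v)=\sum_iw_i\log(w_i/v_i)$. For OvA let $D(\bm w\|\bm v)$ be the sum over $i$ of the KL divergences from $\mathrm{Bernoulli}(w_i)$ to $\mathrm{Bernoulli}(v_i)$. In both cases
\begin{equation}\label{pinsker}
D(\bm w^\sigma\|\bm v)\ge\|\bm w^\sigma-\bm v\|_\infty^2 .
\end{equation}
For OvA, apply Pinsker's inequality to one coordinate. For CE, both vectors have total mass $1+V\le2$, and Pinsker's inequality for the normalized vectors gives the factor $2/(1+V)\ge1$. We say that $\sigma$ \emph{sorts} $\bm v$ if $v_{K+\sigma_1}\ge\dots\ge v_{K+\sigma_J}$.

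\begin{lemma}\label{decomp}
We have $\varepsilon_\ell(\bt)=\min_\sigma\{H_\sigma-H^*+D(\bm w^\sigma\|\bm v)\}$, and every $\sigma$ that sorts $\bm v$ attains the minimum.
\end{lemma}
\begin{proof}
Let $R_\sigma(\bt)=\sum_iw^\sigma_i\phi(\bt,i)$. This is the risk obtained by using the first correct expert in the order $\sigma$. For both base losses, $\phi(\bt,K+j)$ is $-\theta_{K+j}$ plus a term independent of $j$. So PiCCE uses a correct expert of smallest loss. Hence $R_\ell=\min_\sigma R_\sigma$, and every sorting order attains the minimum. Substituting the definitions gives
\[
R_\sigma(\bt)=c+H_\sigma+D(\bm w^\sigma\|\bm v),
\]
where $c=\sum_y\omega(\eta_y)$ for OvA and $c=\sum_y\omega(\eta_y)+(1+V)\log(1+V)$ for CE. Each $\bm w^\sigma$ is a limit of outputs, so $\inf R_\ell=c+H^*$.
\end{proof}

The function $D(\bm w^\sigma\|\cdot)$ is continuous with values in $[0,\infty]$ on the closed set of outputs. Mixing $\bm v$ with a constant interior vector preserves its sorting orders. So the lemma extends to the boundary.

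\begin{lemma}\label{exchange}
For every ordering $\sigma$, we have $\max_kA^k_\sigma\ge\gamma(a)-(H_\sigma-H^*)$.
\end{lemma}
\begin{proof}
Write $b_k=A^k_\sigma$, $\mu=\max_kb_k$ and $\gamma=\gamma(a)$. We may assume $\mu<\gamma$. Then $a>0$, and so $\mu>0$.

Let $\tau$ be obtained from $\sigma$ by moving a best expert $j^*$ to the front. Let $c_k$ be the probability that $\sigma_k$ is the first correct expert under $\sigma$ and $j^*$ is wrong. Then
\[
0\le c_k\le b_k,\qquad \sum\nolimits_k(b_k-c_k)=a,\qquad H_\tau=\omega(a)+\sum\nolimits_k\omega(c_k).
\]
Discard the indices with $b_k=0$. Let $Z$ equal $c_k/b_k$ with probability $b_k$, and equal $1$ with the remaining probability $1-V$. Then $Z\in[0,1]$ and $\E Z=1-a$.

\textbf{Step 1: CE.} By Jensen's inequality,
\begin{align*}
H_\sigma-H_\tau&=a\log a-\sum\nolimits_k(b_k-c_k)\log b_k+\E[Z\log Z]\\
&\ge a\log a-a\log\mu+(1-a)\log(1-a)=a\log(\gamma/\mu).
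\end{align*}
Since $a\ge\gamma$, this is at least $a(1-\mu/\gamma)\ge\gamma-\mu$.

\textbf{Step 2: OvA.} For $t\in[0,1]$,
\begin{equation}\label{series}
\omega(t)=-t\log t+t-\sum_{i\ge2}\frac{t^i}{i(i-1)} .
\end{equation}
The linear terms cancel in $H_\sigma-H_\tau$. So this difference equals its value for CE plus
\[
\sum_{i\ge2}\frac{1}{i(i-1)}\Big[a^i-\sum\nolimits_k(b_k^i-c_k^i)\Big],
\]
and it suffices to show that each bracket is nonnegative. Jensen's inequality gives
\[
\sum\nolimits_k(b_k^i-c_k^i)\le\mu^{i-1}\E[1-Z^i]\le\gamma^{i-1}\big(1-(1-a)^i\big).
\]
The geometric distribution $u_l=a(1-a)^l$, $l\ge0$, has $\sum_lu_l\log u_l=\log\gamma$. By Jensen's inequality again,
\[
\frac{a^i}{1-(1-a)^i}=\sum\nolimits_lu_l^i\ge\exp\Big((i-1)\sum\nolimits_lu_l\log u_l\Big)=\gamma^{i-1}.
\]
Thus each bracket is nonnegative. In both cases, $H_\sigma-H^*\ge H_\sigma-H_\tau\ge\gamma-\mu$.
\end{proof}

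\subsection{Proof of Theorem~\ref{exact}}
\begin{proof}
By Lemma~\ref{decomp} and \eqref{pinsker}, the excess vanishes exactly when $\bm v=\bm w^\sigma$ for some $\sigma$ with $H_\sigma=H^*$. Given a top-scoring expert $\hj$, choose $\tau$ that sorts $\bm v$ with $\tau_1=\hj$. Lemma~\ref{decomp} gives $\bm v=\bm w^\tau$. Hence $\max_kA^k_\sigma=v_{K+\hj}=A^1_\tau=\alpha_{\hj}$. The chosen action therefore has accuracy $\max\{\eta^*,\max_kA^k_\sigma\}$. Comparing with $\max\{\eta^*,a\}$ gives the criterion.
\end{proof}

\subsection{Proof of Theorem~\ref{oldbound}}
\begin{proof}
Part (A) follows from Theorem~\ref{exact} and Lemma~\ref{exchange}. For the rest, fix $\bm x$ and $\bt$, and let $\sigma$ sort $\bm v$. Write $\varepsilon=\varepsilon_\ell(\bt)=\Gamma+d^2$, where $\Gamma=H_\sigma-H^*$ and $d=\sqrt{D(\bm w^\sigma\|\bm v)}$. Action $i$ has accuracy at least $w^\sigma_i$. By \eqref{pinsker}, the accuracy $b$ of the chosen action satisfies
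\begin{equation}\label{chosen}
b\ge\max\nolimits_iv_i-d\ge\max\nolimits_iw^\sigma_i-2d .
\end{equation}

\textbf{Step 1: Arbitrary inputs.} Lemma~\ref{exchange} and \eqref{chosen} give $b\ge\max\{\eta^*,\gamma(a)\}-\Gamma-2d$. If $\varepsilon\le1$, then $\Gamma=(\sqrt\varepsilon-d)(\sqrt\varepsilon+d)\le2(\sqrt\varepsilon-d)$. Hence
\[
b\ge\max\{\eta^*,\gamma(a)\}-2\sqrt\varepsilon .
\]
For $\varepsilon>1$ this holds trivially.

\textbf{Step 2: Inputs that satisfy Condition~\ref{c2}.} Take $\tau$ from the condition. Define $\bt'$ by keeping the class scores and setting $\theta'_{K+\tau_k}=\theta_{K+\sigma_k}$. The class losses do not change. The numbers $\phi_k=\phi(\bt,K+\sigma_k)=\phi(\bt',K+\tau_k)$ are nondecreasing in $k$. Summation by parts, as in \cite{liu}, gives
\[
R_\ell(\bt)-R_\ell(\bt')=\sum_{k=1}^{J}(A^k_\sigma-A^k_\tau)\phi_k=\sum_{k=1}^{J-1}\big(F(\tau_{1:k})-F(\sigma_{1:k})\big)(\phi_{k+1}-\phi_k)\ge0 .
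\]
So $\varepsilon_\ell(\bt')\le\varepsilon$. The order $\tau$ sorts the output $\bm v'$ of $\bt'$, and $w^\tau_{K+\tau_1}=a$. Lemma~\ref{decomp} and \eqref{pinsker} give $|v'_{K+\tau_1}-a|\le\sqrt\varepsilon$. Since $v'_{K+\tau_1}=\max_jv_{K+j}$, this proves (B). With \eqref{chosen} it also gives $b\ge a-2\sqrt\varepsilon$.

The two steps show that the regret at every input is at most $\beta(\bm x)+2\sqrt\varepsilon$. Take expectations and apply Jensen's inequality.
\end{proof}

\subsection{Proof of Proposition~\ref{sharp}}
\begin{proof}
An ordering in which exactly $k$ constant experts precede expert $K+1$ has entropy
\[
H(k)=k\,\omega\Big(\frac1K\Big)+\omega\Big(\frac{a(K-k)}K\Big)+(K-k)\,\omega\Big(\frac{1-a}K\Big).
\]
This is concave in $k\in[0,K]$. If $H(0)>H(K)$, then $k=K$ is the unique minimizer. Its orderings have largest weight $1/K=\eta^*$, so Theorem~\ref{exact} gives the claim. It remains to check that $H(0)>H(K)$.

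For CE, $H(0)-H(K)=-a\log a-(1-a)\log(1-a)-a\log K=-a\log(K\gamma(a))$. This proves (A).

In case (B), $\gamma(2/3)=2/(3\sqrt3)<1/2$, which settles CE. For OvA, $H(0)=\omega(2/3)+2\omega(1/6)>1.53$ and $H(2)=2\log2<1.39$.

In case (C), $K\gamma(c/K)\to c/e<1$, which settles CE. For OvA, \eqref{series} gives
\[
H(0)-H(K)\ge-a\log(K\gamma(a))-\sum_{i\ge2}\frac{a^i}{i(i-1)}\ge a\big(-\log(K\gamma(a))-a\big),
\]
which is positive for large $K$.
\end{proof}

\section{Proofs of Conclusions in Section~\ref{sec4}}

\subsection{Proof of Lemma~\ref{risk}}
\begin{proof}
The bracket in \eqref{form} equals $U^2+3-2(1+U)r$. Its conditional expectation is
\[
U^2+3-2(1+U)G=(3-2a-a^2)+(U-a)^2+2(1+U)(a-G).
\]
The class term has expectation $-\sum_y\eta_y\log\eta_y+\KL(\bm\eta\|\bm p)$. Since $G\le a$, the stated infimum is a lower bound on the risk.

Every interior triple $(\bm p,U,\bpi)$ arises from the scores
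\begin{equation}\label{inverse}
\theta_y=\log p_y,\qquad\theta_{K+j}=\log\pi_j+\log\frac U{1-U}.
\end{equation}
The function $G$ is continuous and $G(\bm e_j)=\alpha_j$. So the lower bound is approached as $(\bm p,U,\bpi)\to(\bm\eta,a,\bm e_{j^*})$, where $j^*$ is any best expert.
\end{proof}

\subsection{Proof of Theorem~\ref{size}, (A)}\label{mass}
\begin{proof}
The bound on the risk level follows from Lemma~\ref{risk}. Below, $\nabla$ is the gradient in the expert scores, and $q=\|\bpi\|_2^2$.

\textbf{Step 1: The gate.} We have $\partial q/\partial\theta_{K+j}=2\pi_j(\pi_j-q)$, and these derivatives sum to zero. Since $\pi_j\le\sqrt q$,
\[
\|\nabla q\|_1=4\sum\nolimits_j\pi_j^2(1-q/\pi_j)_+\le4q(1-\sqrt q).
\]
Also $d\kappa/dq=4(1-2q)_+$. With $z=\sqrt q$, we get
\[
\|\nabla\kappa\|_1\le16\cdot z(1-z)\cdot z(1-2z^2)_+\le16\cdot\frac14\cdot\frac2{3\sqrt6}<1.1 .
\]

\textbf{Step 2: The reward.} For $I\subseteq[J]$ put $t=\sum_{j\in I}\pi_j$ and $r_I=\kappa t$. Then $\|\nabla t\|_1=2t(1-t)$, so
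\[
\|\nabla r_I\|_1\le2t(1-t)+1.1\,t\le3.1^2/8<5/4 .
\]

\textbf{Step 3: The loss.} We have $\|\nabla U\|_1=U(1-U)$ and $|U-r_I|\le\max\{U,1-U\}$. So the function $\frac32[U^2+3-2(1+U)r_I]$ has gradient of $\ell_1$ norm at most
\[
3|U-r_I|\,U(1-U)+3(1+U)\cdot\tfrac54\le\tfrac49+\tfrac{15}2<8 .
\]
The expert part of $\ell^{\mathrm{sum}}$ is this function for $I=S$. The expert part of $\ell^{\max}$ is the minimum of these functions over singletons $I\subseteq S$, or the function for $I=\emptyset$ if $S$ is empty. Both are therefore $8$-Lipschitz for $\|\cdot\|_\infty$. The class term adds $\|\bm p-\bm e_y\|_1\le2$.
\end{proof}

\subsection{Proof of Theorem~\ref{size}, (B)}
\begin{proof}
The map $t\mapsto(t)_+^2$ is continuously differentiable, and hence so is $\ell^{\mathrm{sum}}$. Let $(\bm p,U,\bpi)$ be a local minimizer with finite risk. By Lemma~\ref{risk} and convexity, $\bm p=\bm\eta$. Moreover, $\bpi$ is a local maximizer of $G=\kappa\,\langle\bm\alpha,\cdot\rangle$ on $\Delta^J$. It suffices to prove $G(\bpi)=a$, since local minimality in $U$ then gives $U=a$. This is trivial if $a=0$. Assume $a>0$, and put $b=\langle\bm\alpha,\bpi\rangle$ and $q=\|\bpi\|_2^2$.

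\textbf{Case 1: $q<1/2$ and $b>0$.} Then $\bpi$ has at least three nonzero coordinates. So there is $\bm d\ne\bm0$, supported on those coordinates, with $\sum_jd_j=0$ and $\langle\bm\alpha,\bm d\rangle=0$. Choose its sign so that $\langle\bpi,\bm d\rangle\ge0$. For small $t>0$, the point $\bpi+t\bm d$ lies in $\Delta^J$, has the same $b$, and has a strictly larger $q$. The gate is strictly increasing in $q$ on $[0,1/2]$, so $G$ increases. Hence this case cannot occur.

\textbf{Case 2: $q\ge1/2$ or $b=0$.} The product of $b$ and the derivative of $\kappa$ vanishes at $\bpi$. So the derivative of $G$ in the direction $\bm e_{j^*}-\bpi$ is $\kappa(\bpi)(a-b)$, where $j^*$ is a best expert. Since $\kappa>0$, local maximality forces $b=a>0$. Therefore $q\ge1/2$, $\kappa(\bpi)=1$, and $G(\bpi)=a$.
\end{proof}

\section{Proofs of Conclusions in Section~\ref{sec5}}

\subsection{Proofs of Lemma~\ref{gate} and Corollary~\ref{linear}}
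\begin{proof}[Proof of Lemma~\ref{gate}]
Put $a=\max_j\alpha_j$, $\delta=a-\alpha_{\hj}\le a$ and $q=\|\bpi\|_2^2\le\pi_{\hj}$. Then $\langle\bm\alpha,\bpi\rangle\le a-\pi_{\hj}\delta\le a-q\delta$, so
\[
a-\kappa\langle\bm\alpha,\bpi\rangle\ge(1-\kappa)a+\kappa q\delta\ge\big(1-\kappa\cdot(1-q)\big)\delta .
\]
If $q\ge1/2$, then $\kappa\cdot(1-q)\le1/2$. Otherwise $\kappa\cdot(1-q)=4q(1-q)^2\le16/27$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{linear}]
The conditional risk is $1-\kappa(\bar\bpi)\langle(\bm\eta,\bm\alpha),\bar\bpi\rangle$, and its infimum is $1-\max\{\eta^*,a\}$. Apply Lemma~\ref{gate} with $N=K+J$ and take expectations. The bound on the gradient mass is Step 2 of Appendix~\ref{mass}, applied to $\bar\bpi$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}
\begin{proof}
Fix $\bm x$ and $\bt$. Put $t=\|\bm p-\bm\eta\|_\infty$, $u=|U-a|$ and $\delta=a-\alpha_{\hj}\in[0,1]$.

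\textbf{Step 1: Estimation.} Since $G(\bpi)\le\kappa(\bpi)\langle\bm\alpha,\bpi\rangle$, Lemmas~\ref{risk} and~\ref{gate} give
\begin{equation}\label{three}
\varepsilon_\ell(\bt)\ge\KL(\bm\eta\|\bm p)+\tfrac32u^2+\tfrac{11}9\delta\ge2t^2+\tfrac32u^2+\tfrac{11}9\delta^2 .
\end{equation}
The expectation of the first inequality is the second claim of the theorem.

\textbf{Step 2: Regret.} Suppose that the system predicts $\widehat y$, so that $p_{\widehat y}>U$. Then $\eta^*-\eta_{\widehat y}\le2t$ and $a-\eta_{\widehat y}\le(U+u)-(p_{\widehat y}-t)\le t+u$. Suppose instead that it defers. Then $\eta^*\le p_{\widehat y}+t\le U+t\le a+u+t$, so the regret $\delta+(\eta^*-a)_+$ is at most $t+u+\delta$.

In both cases the regret is at most $\max\{2t,\ t+u+\delta\}$. By \eqref{three}, $(2t)^2\le2\varepsilon_\ell(\bt)$. By \eqref{three} and the Cauchy--Schwarz inequality,
\[
(t+u+\delta)^2\le\Big(\frac12+\frac23+\frac9{11}\Big)\varepsilon_\ell(\bt)=\frac{131}{66}\,\varepsilon_\ell(\bt)\le2\varepsilon_\ell(\bt).
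\]
Taking expectations and applying Jensen's inequality proves the bound.

\textbf{Step 3: The constant.} Take one input, experts that are always wrong, and $\bm\eta=(\frac12-s,\frac12+s,0,\dots,0)$ for small $s>0$. Let $U\to0$ and $\bm p\to(\frac12,\frac12,0,\dots,0)$ with $p_1>p_2$. The regret is $2s$, and the excess tends to $2s^2+O(s^4)$. Now let $s\to0$.
\end{proof}

\section{Proofs of Conclusions in Section~\ref{sec6}}
In the three constructions, $Y$ is uniform on $[K]$ and independent of $S$, and every wrong expert predicts the label that follows $Y$ cyclically. A conditional distribution is thus specified by the law of $S$, and every label has accuracy $1/K\le1/2$. Parts (A) and (B) use a single input. We write $R_T$ for the risk under a distribution $P_T$, and $R^*_T$ for its infimum.

\subsection{Proof of Theorem~\ref{lower}, (A)}
\begin{proof}
For nonempty $T\subseteq[J]$, define $P_T$ as follows. Draw $\rho\in[0,1]$ with density $3\rho^2$, and put each member of $T$ in $S$ independently with probability $\rho$. Experts outside $T$ are never in $S$. So experts in $T$ have accuracy $3/4$, and the others have accuracy $0$.

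\textbf{Step 1: Removing a random expert.} Let $|T|=s\ge2$. For $0\le k\le s$, the beta integral gives
\[
P_T(|S|=k)=3\binom sk\frac{(k+2)!\,(s-k)!}{(s+3)!}=\frac{3(k+1)(k+2)}{(s+1)(s+2)(s+3)} .
\]
Under $P_{T\setminus\{j\}}$ with $j\in T$, this probability is multiplied by $(s+3)/s$ for $k<s$, and is zero for $k=s$. Both $P_T$ and the average of the $P_{T\setminus\{j\}}$ are invariant under permutations of $T$. So under either one, $S$ is uniform among the subsets of $T$ of its size. Hence, as measures,
\begin{equation}\label{dominate}
\frac1s\sum_{j\in T}P_{T\setminus\{j\}}\le\Big(1+\frac3s\Big)P_T .
\end{equation}

\textbf{Step 2: Choosing the size.} By symmetry, $R^*_T=h(|T|)$ for a function $h$ with values in $[0,Q]$. There are at least $J/2$ integers $s$ with $J/2<s\le J$, all at least $2$. Their increments $h(s)-h(s-1)$ sum to at most $Q$. Fix one with $h(s)-h(s-1)\le2Q/J$, and a set $T$ of this size.

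\textbf{Step 3: The score.} Let $\xi>0$ be small, and choose $\bt$ with $R_T(\bt)\le h(s)+\xi$. Averaging $\bt$ over the permutations of $T$ does not increase $R_T$, so we may assume that $\bt$ is invariant under them.

If the link does not defer to a member of $T$ at $\bt$, then under $P_T$ the regret is at least $1/4$ and the excess is at most $\xi$. Otherwise it defers to some $j\in T$, and the regret under $P_{T\setminus\{j\}}$ is $3/4$. By invariance, $R_{T\setminus\{i\}}(\bt)$ is the same for all $i\in T$. From \eqref{dominate} and $\ell\ge0$, the excess under $P_{T\setminus\{j\}}$ is at most
\[
\Big(1+\frac3s\Big)\big(h(s)+\xi\big)-h(s-1)\le\frac{2Q}J+\frac{3Q}s+3\xi .
\]
Since $s>J/2$, this is less than $8Q/J$ for small $\xi$.
\end{proof}

\subsection{Proof of Theorem~\ref{lower}, (B)}
The choice of scale below adapts the conditioning argument used in correlation rounding \cite{rt}.

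\begin{proof}
Let $N=\lfloor J/2\rfloor$. For $1\le|T|\le N$, let $P_T$ make $S$ uniform among the $N$-element sets that contain $T$. Experts in $T$ have accuracy $1$, and every other action has accuracy at most $1/2$. If $W$ is a uniformly random superset of $T$ of a fixed size at most $N$, then
\begin{equation}\label{mixture}
\E_W[P_W]=P_T .
\end{equation}
Indeed, the left side is supported on the $N$-element supersets of $T$ and is invariant under permutations of $[J]\setminus T$.

Let $h(s)\in[0,Q]$ be the average of $R^*_T$ over all $T$ of size $s$. Since $n^{n^2}\le N$, telescoping gives some $s=n^l$ with $0\le l<n^2$ and $h(s)-h(ns)\le Q/n^2$. For each $T$ of size $s$, choose $\bt_T$ with $R_T(\bt_T)\le R^*_T+\xi$, where $\xi>0$ is small.

Draw disjoint sets $T_0,\dots,T_n$ of size $s$ uniformly at random. This is possible because $(n+1)s\le2ns\le J$. Put
\[
W_k=\bigcup\nolimits_{i\neq k}T_i,\qquad \varepsilon_{ik}=R_{W_k}(\bt_{T_i})-R^*_{W_k}\in[0,Q].
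\]
For $i\ne k$, the set $W_k$ is a uniformly random superset of $T_i$ of size $ns$. By \eqref{mixture}, $\E[\varepsilon_{ik}]\le h(s)+\xi-h(ns)\le Q/n^2+\xi$. Fix sets for which the sum of $\varepsilon_{ik}$ over all ordered pairs $i\neq k$ is at most $n(n+1)(Q/n^2+\xi)$.

Let $\bt=\frac1{n+1}\sum_i\bt_{T_i}$. By convexity, for every $k$ the excess of $\bt$ under $P_{W_k}$ is at most
\[
\frac1{n+1}\sum\nolimits_i\varepsilon_{ik}\le\frac Q{n+1}+\frac Qn+n\xi\le\frac{2Q}n
\]
when $\xi$ is small. No expert belongs to all the $W_k$. So the action chosen at $\bt$ has regret at least $1/2$ under some $P_{W_k}$.
\end{proof}

\subsection{Proof of Theorem~\ref{lower}, (C)}
We use the familiar fact that one gradient cannot correlate with many orthogonal targets (see, e.g., \cite{sss}), here in the $\ell_1$ norm.

\begin{proof}
Let $P_0$ make $S$ a uniform subset of $[J]$, and let $P_j$ be $P_0$ conditioned on $j\in S$. Put $\chi_j=1$ if $j\in S$ and $\chi_j=-1$ otherwise. Then $P_j$ has density $1+\chi_j$ with respect to $P_0$. Let $X$ be uniform on $[J]$, with conditional distribution $P_j$ at $X=j$.

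Let $\bt_0$ minimize $R_0$ over $[-B,B]^d$, and use the constant scorer $\bt_0$. Its action is independent of $X$, so it equals $\bot_X$ with probability at most $1/J$. Every other action has regret at least $1/2$. Hence $\Reg\ge\frac12(1-1/J)\ge1/4$.

By the optimality condition and the sum rule for subdifferentials, there are subgradients $\bm\zeta=\bm\zeta(y,\bm m)$ of $\ell(\cdot,y,\bm m)$ at $\bt_0$ such that $\langle\E_0\bm\zeta,\bt_0-\bt\rangle\le0$ for all $\bt\in[-B,B]^d$. They satisfy $\|\bm\zeta\|_1\le L$. For all such $\bt$,
\[
R_j(\bt_0)-R_j(\bt)\le\big\langle\E_0[(1+\chi_j)\bm\zeta],\bt_0-\bt\big\rangle\le2B\,\|\E_0[\chi_j\bm\zeta]\|_1 .
\]
Let $s_{ij}\in\{\pm1\}$ be the sign of $\E_0[\chi_j\zeta_i]$. Under $P_0$ the $\chi_j$ are independent uniform signs, so the sub-Gaussian maximal inequality gives
\[
\sum_j\|\E_0[\chi_j\bm\zeta]\|_1=\E_0\Big[\sum_i\zeta_i\sum_js_{ij}\chi_j\Big]\le L\,\E_0\max_{i\le d}\Big|\sum_js_{ij}\chi_j\Big|\le L\sqrt{2J\log(2d)} .
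\]
Averaging over $j$ proves the claim.
\end{proof}

\subsection{Bounded Scores Suffice for the Gated Loss}\label{box}
Let $0<\epsilon\le1/4$ and let $j^*$ be a best expert. Take $\bm p=(1-\epsilon)\bm\eta+\epsilon\bm1/K$ and $\bpi=(1-\epsilon)\bm e_{j^*}+\epsilon\bm1/J$, and let $U$ be $a$ clipped to $[\epsilon,1-\epsilon]$. The scores \eqref{inverse} have absolute value at most $\log(KJ/\epsilon^2)$. Since $\|\bpi\|_2^2\ge9/16$, the gate equals $1$, and $G(\bpi)\ge(1-\epsilon)a$ for both gated losses. By Lemma~\ref{risk}, the excess is at most $-\log(1-\epsilon)+\frac32\epsilon^2+6\epsilon\le8\epsilon$.

\end{document}
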